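\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\pos}[1]{\left[#1\right]_+}

\title{A Short Proof of the Fairness--Stability Bounds\\ in Many-to-One Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider matching markets with $m\ge2$ firms, nonnegative additive values, and transferable payments, in which every positive value is at least $\delta$ times the worker's highest value. Qin (2026) bounded the core factor $H_m(\delta)$ that some EF1 matching can always support, using separate arguments for general $m$, for two firms, and for three firms. We derive all of these bounds, and the scale-free rate $\delta$, from one elementary lemma that writes the wages down. No linear programming or enumeration of extreme rays is needed. The lemma also gives $H_m(\delta)=\delta+(1-\delta)/m$ whenever $\delta\le1/(m-1)$, which is new for $m\ge4$ and $\delta>0$.
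\end{abstract}

\section{Introduction}

\subsection{Research question: one argument for every number of firms}
Firms that share a pool of workers may require the allocation to be envy-free up to one worker (EF1). Some workers may then have to be placed where they are less productive, in which case no wages support the exact core. Qin~\cite{Qin} measures this loss by the frontier $H_m(\delta)$, the best core factor of an EF1 matching in the worst market with $m$ firms and positive-edge quality at least $\delta$. The main result of that paper is
\begin{equation}\label{eq:qin}
\Gamma_m(\delta):=\max\left\{\delta,\frac1{m-(m-1)\delta}\right\}
\le H_m(\delta)\le
u_m(\delta):=\delta+\frac{1-\delta}{m},
\end{equation}
together with sharper lower bounds for two and three firms and the exact rate $\delta$ when $m$ is unbounded.

The lower bounds in~\cite{Qin} all concern the same matching, but they have three different proofs. The general bound compares two wage schemes and is short. The two-firm bound combines a welfare estimate with a welfare--stability identity, proved by shifting payments between the firms. The three-firm bound is the hard part. It dualizes a linear program, solves a fractional knapsack problem for each worker, lists the extreme rays of a cone decomposition, and maximizes a piecewise linear-fractional function for each ray. We show that one direct calculation replaces all three proofs.

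\subsection{A common tool: wages as averages within a round}
The matching is built in rounds, and each firm hires at most once per round. Let $d_1\ge\dots\ge d_r$ be the outputs of the workers hired in one round. Paying every worker her output supports a $\delta$-core. To reach a larger factor $\alpha=\delta+\lambda(1-\delta)$, we pay the first worker $\alpha d_1$ and pay worker $j\ge2$
\[
y_j=\bigl(1-(r-j)\lambda\bigr)d_j+\lambda\sum_{k>j}\max\{d_k,\delta d_j\}.
\]
This is an average of her own output and the later outputs, floored at $\delta d_j$. A late worker of low value pulls down the wages of those hired before her, which makes them easier to recruit. But she is also less worth recruiting herself. The proof sets these two effects against each other in a single sum.

\subsection{Main results and contributions}
For $m\ge2$ and $\delta\in[0,1]$, put
\begin{equation}\label{eq:L}
L_m(\delta)=\delta+\lambda(1-\delta),\qquad
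\lambda=
\begin{cases}
1/\max\{m,\,(m-1)(1+\delta)\}&\text{if }(m-2)\delta\le1,\\
0&\text{otherwise.}
\end{cases}
\end{equation}

\textbf{1. A single proof of the frontier bounds.}
Theorem~\ref{thm:main} gives $L_m(\delta)\le H_m(\delta)\le u_m(\delta)$. Every statement of Qin's main-result section \cite[Theorems 8--10 and Corollary 6]{Qin} follows by elementary algebra (Corollary~\ref{cor:all}). The proof assumes no outside result.

\textbf{2. A larger exact region.}
The two bounds agree when $\delta\le1/(m-1)$. The exact results of~\cite{Qin} for two firms, for three firms with $\delta\le1/2$, and for $\delta=0$ are special cases of this one statement.

\subsection{Relation to the literature}
\paragraph{Transferable payments and the core.}
The core of assignment markets goes back to Shapley and Shubik~\cite{SS}. The model and frontier studied here are due to Qin~\cite{Qin}, whose proof is the only earlier one we know. We reuse, with proofs, its reduction to single-firm deviations and its upper-bound instance. The round inequalities~\eqref{eq:round} and the idea of adding payments across rounds appear, for three firms, in \cite[Appendix A]{Qin}. That appendix also gives explicit payments for a round of two workers, and our formula extends their form. The new ingredient is the averaged wage for longer rounds and its analysis in Lemma~\ref{lem:round}.

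\paragraph{Fair allocation and welfare.}
EF1 comes from Lipton et al.~\cite{LMMS} and Budish~\cite{Budish}, and the round-robin argument for it is standard; see~\cite{CKMPSW}. Bu et al.\ \cite[Theorem 6.6]{Bu} use rounds of maximum-value edges to obtain EF1 with a $1/m$ share of optimal welfare. We use Qin's version of this algorithm, which selects only positive edges. Instances like the one in the upper bound were used for the price of EF1 by Barman, Bhaskar, and Shah~\cite{BBS}.

\section{Model, core stability, and fairness}

A market $A=(a_{ij})$ has firms $F=\{1,\dots,m\}$, a finite set $W$ of workers, and values $a_{ij}\ge0$. Write $V_i(T)=\sum_{j\in T}a_{ij}$, $M_j=\max_i a_{ij}$, and $\pos{t}=\max\{t,0\}$. The positive-edge quality $\delta(A)$ is the least ratio $a_{ij}/M_j$ with $a_{ij}>0$, or $1$ if all values vanish.

A matching $X=(X_i)_{i\in F}$ partitions $W$. Given $\beta\in(0,1]$, it is \emph{$\beta$-EF1} if, for each firm $i$, each nonempty bundle $X_k$ contains a worker $g$ with $V_i(X_i)\ge\beta V_i(X_k\setminus\{g\})$. EF1 is the case $\beta=1$.

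The matching \emph{supports an $\alpha$-core} if there are profits $x_i\ge0$ and wages $y_j\ge0$ with
\begin{align}
x_i+\sum_{j\in X_i}y_j&=V_i(X_i)&&(i\in F),\label{eq:finance}\\
\sum_{i\in I}x_i+\sum_{j\in T}y_j&\ge\alpha\sum_{j\in T}\max_{i\in I}a_{ij}&&(\varnothing\ne I\subseteq F,\ T\subseteq W).\label{eq:core}
\end{align}
Let $\alpha(X)$ be the largest such $\alpha\in[0,1]$. The frontiers are
\[
H_{m,\beta}(\delta)=\inf_{|F|=m,\ \delta(A)\ge\delta}\ \max_{X\ \beta\text{-EF1}}\alpha(X),\qquad
H_m=H_{m,1},\qquad
\mathcal C_\beta=\inf_{m\ge2}H_{m,\beta}.
\]

\begin{lemma}[Single firms suffice]\label{lem:single}
If $\sum_{j\in W}\pos{\alpha a_{ij}-y_j}\le x_i$ for every firm $i$, then~\eqref{eq:core} holds.
\end{lemma}
\begin{proof}
Sum $\alpha\max_{i\in I}a_{ij}-y_j\le\sum_{i\in I}\pos{\alpha a_{ij}-y_j}$ over $j\in T$.
\end{proof}

\section{The averaged-wage lemma: financing a single round}

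In this section firm $j$ hires worker $j$ for $j=1,\dots,r$, and the other firms hire nobody. All sums over workers end at $r$.

\begin{lemma}[Payments for one round]\label{lem:round}
Let $m\ge2$, $1\le r\le m$, $\delta\in[0,1]$, and $\alpha=L_m(\delta)$. Suppose the outputs $d_j=a_{jj}$ satisfy
\begin{equation}\label{eq:round}
d_1\ge\dots\ge d_r>0,\qquad
a_{ij}\le d_{\min\{i,j\}},\qquad
\delta a_{ij}\le d_j\qquad(i\le m,\ j\le r).
\end{equation}
Then there are nonnegative payments with $x_j+y_j=d_j$ for $j\le r$, $x_i=0$ for $i>r$, and
\begin{equation}\label{eq:goal}
\sum_{j}\pos{\alpha a_{ij}-y_j}\le x_i\qquad(i\le m).
\end{equation}
\end{lemma}

\begin{proof}
If $(m-2)\delta>1$, then $\alpha=\delta$, and $x=0$, $y=d$ works. So assume $(m-2)\delta\le1$. By~\eqref{eq:L},
\[
1/\lambda=m+\pos{(m-1)\delta-1},\qquad
\alpha=\lambda+(1-\lambda)\delta,\qquad
1-\alpha=(1-\lambda)(1-\delta).
\]
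Set $x_i=0$ for $i>r$ and $y_j=d_j-x_j$ for $j\le r$, where
\begin{equation}\label{eq:pay}
x_1=(1-\alpha)d_1,\qquad
x_j=\lambda\sum_{k>j}\bigl(d_j-\max\{d_k,\delta d_j\}\bigr)\quad(2\le j\le r).
\end{equation}

\emph{Own and earlier workers.}
Each summand in~\eqref{eq:pay} lies in $[0,(1-\delta)d_j]$, and $(m-1)\lambda\le1-\lambda$. Hence $0\le x_j\le(1-\alpha)d_j$, so $y_j\ge\alpha d_j\ge\alpha a_{ij}$ for all $i\ge j$. Thus the payments are nonnegative, and only workers $j>i$ contribute to~\eqref{eq:goal}. This settles the firms $i\ge r$.

\emph{Later workers.}
Fix $i<r$ and rescale so that $d_i=1$. For $j>i$, put
\[
b_j=\max\{a_{ij},d_j\},\qquad c_j=1-\max\{b_j,\delta\}.
\]
By~\eqref{eq:round}, $\delta b_j\le d_j\le b_j\le1$, and so $0\le c_j\le1-\delta$. The wage of worker $j$ is
\[
y_j=\lambda d_j+\bigl(1-(r-j+1)\lambda\bigr)d_j+\lambda\sum_{k>j}\max\{d_k,\delta d_j\}.
\]
The middle term has a nonnegative coefficient, and there we use $d_j\ge\delta b_j$. In the last term we use
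\[
\max\{d_k,\delta d_j\}\ge\delta\max\{b_k,\delta b_j\}\ge\delta b_j(1-c_k)\ge\delta b_j-\delta c_k.
\]
This gives $y_j\ge\lambda d_j+(1-\lambda)\delta b_j-\lambda\delta\sum_{k>j}c_k$. Since $\alpha a_{ij}\le\lambda b_j+(1-\lambda)\delta b_j$, we obtain
\begin{equation}\label{eq:gap}
\pos{\alpha a_{ij}-y_j}\le\lambda\Bigl(b_j-d_j+\delta\sum_{k>j}c_k\Bigr),
\end{equation}
where the positive part is allowed because the right side is nonnegative. Also, $c_j\le1-b_j$ gives
\begin{equation}\label{eq:saving}
b_j-d_j+(1-\delta)c_j\le1-(d_j+\delta-\delta b_j)\le1-\max\{d_j,\delta\}.
\end{equation}

\emph{Summation.}
Add~\eqref{eq:gap} over $j>i$. Each $c_k$ occurs $k-i-1$ times, so~\eqref{eq:saving} yields
\[
\sum_{j>i}\pos{\alpha a_{ij}-y_j}
\le\lambda\sum_{j>i}\bigl(1-\max\{d_j,\delta\}\bigr)
+\lambda\sum_{j>i}\bigl((j-i)\delta-1\bigr)c_j.
\]
Because $(m-2)\delta\le1$, the coefficient $(j-i)\delta-1$ can be positive only for $(i,j)=(1,m)$. If $i\ge2$, the right side is therefore at most its first term, which is $x_i$. If $i=1$, it is at most
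\[
\lambda(1-\delta)\bigl(m-1+\pos{(m-1)\delta-1}\bigr)=(1-\delta)(1-\lambda)=x_1.\qedhere
\]
\end{proof}

\section{Global construction: from one round to an EF1 matching}

The \emph{maximum-edge round algorithm}~\cite{Bu,Qin} starts each round with all firms active. While some active firm values some unassigned worker positively, it chooses such a pair of largest value, assigns the worker to the firm, and deactivates the firm. Rounds are repeated until only workers with $M_j=0$ remain, and these are placed anywhere.

\begin{proposition}[Fairness and stability of the rounds]\label{prop:alg}
If $m\ge2$ and $\delta(A)\ge\delta\ge0$, every output $X$ of the algorithm is EF1 and has $\alpha(X)\ge L_m(\delta)$.
\end{proposition}
\begin{proof}
\emph{Fairness.}
Fix a firm $i$. Let $v_t$ be the value of its hire in round $t$, with $v_t=0$ if it makes none. Any worker still unassigned after round $t$ is worth at most $v_t$ to $i$: either she was available when $i$ hired, or $i$ was still active when the round ended. Firm $k$ hires at most one worker in round $t+1$. So, apart from a possible first-round hire, $X_k$ is worth at most $\sum_tv_t=V_i(X_i)$ to $i$. Hence $X$ is EF1.

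\emph{Stability.}
Fix a round with $r$ hires, and relabel so that its $s$th hire matches firm $s$ with worker $s$. All pairs $(i,j)$ with $i,j\ge s$ were available at that moment, so they satisfy $a_{ij}\le d_s$. This gives the first two conditions in~\eqref{eq:round}. The third holds because $d_j>0$ implies $d_j\ge\delta M_j$.

Apply Lemma~\ref{lem:round} to every round, add each firm's profits, and pay nothing to workers with $M_j=0$. The resulting payments satisfy~\eqref{eq:finance}. Adding~\eqref{eq:goal} over the rounds gives the hypothesis of Lemma~\ref{lem:single}, and hence~\eqref{eq:core}.
\end{proof}

\section{Main result: bounds on the EF1--core minimax frontier}

\begin{theorem}[Frontier bounds]\label{thm:main}
For all $m\ge2$, $\delta\in[0,1]$, and $\beta\in(0,1]$,
\[
L_m(\delta)\le H_{m,\beta}(\delta)\le u_m(\delta).
\]
Both inequalities are equalities when $\delta\le1/(m-1)$.
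\end{theorem}
\begin{proof}
EF1 implies $\beta$-EF1, so Proposition~\ref{prop:alg} gives the lower bound.

For the upper bound, choose $\rho\in[\delta,1]$ with $\rho>0$. Take $m$ workers, each worth $1$ to firm $1$ and $\rho$ to all other firms. If a firm receives nobody, another receives at least two workers, and $\beta$-EF1 fails. So every $\beta$-EF1 matching gives each firm one worker, and its payments total $1+(m-1)\rho$. Condition~\eqref{eq:core} for $(F,W)$ then gives $\alpha(X)\le u_m(\rho)$. Take $\rho=\delta$, or let $\rho\to0$ if $\delta=0$.

If $(m-1)\delta\le1$, then $\lambda=1/m$ in~\eqref{eq:L}, so $L_m(\delta)=u_m(\delta)$.
\end{proof}

\begin{corollary}[Qin's frontier theorems]\label{cor:all}
Let $m\ge2$, $\delta\in[0,1]$, and $\beta\in(0,1]$.
\begin{enumerate}[label=(\roman*)]
\item $\Gamma_m(\delta)\le H_m(\delta)\le u_m(\delta)$.
\item $H_m(0)=1/m$ and $H_2(\delta)=(1+\delta)/2$. If $\delta\le1/2$, then $H_3(\delta)=(1+2\delta)/3$.
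\item If $\delta\ge1/2$, then
\[
\frac{1+\delta+2\delta^2}{2(1+\delta)}\le H_3(\delta)\le\frac{1+2\delta}{3},
\]
and these bounds differ by less than $0.01197$.
\item $\lim_{m\to\infty}H_m(\delta)=\mathcal C_\beta(\delta)=\delta$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Clearly $L_m(\delta)\ge\delta$. Put $N=m-(m-1)\delta\ge1$. Then
\[
N\delta-1=(1-\delta)\bigl((m-1)\delta-1\bigr),\qquad
Nu_m(\delta)-1=\frac{(m-1)^2}{m}\,\delta(1-\delta).
\]
So $1/N\le\delta\le L_m(\delta)$ if $(m-1)\delta\ge1$, and $1/N\le u_m(\delta)=L_m(\delta)$ otherwise.

(ii) In all three cases $\delta\le1/(m-1)$.

(iii) Here $\lambda=1/(2+2\delta)$, so the displayed bounds are $L_3(\delta)$ and $u_3(\delta)$. With $s=1+\delta$, their difference is $(7-2s-6/s)/6$. By the AM--GM inequality, this is at most $(7-4\sqrt3)/6<0.01197$.

(iv) Use $\delta\le H_{m,\beta}(\delta)\le\delta+(1-\delta)/m$.
\end{proof}

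The proof is now complete. The following example explains the term $(m-1)(1+\delta)$ in~\eqref{eq:L}.

\begin{remark}[A limit of the algorithm]\label{rem:tight}
Let $m\ge3$ and $0<\delta<1$. Set $a_{1j}=1$ for $j<m$, $a_{jj}=\delta$ for $1<j<m$, $a_{im}=\delta$ for $i<m$, and $a_{mm}=\delta^2$. All other values are zero. Then $\delta(A)=\delta$, and the algorithm may output $X_i=\{i\}$. For this matching $y_m\le\delta^2$, so the coalition $(\{j\},\{m\})$ forces $y_j\le\delta+\delta^2-\alpha\delta$ for $1<j<m$. The coalition $(\{1\},W)$ then requires
\[
1+(m-2)(\delta+\delta^2-\alpha\delta)+\delta^2\ge\alpha(m-1+\delta),
\quad\text{that is,}\quad
\alpha\le\delta+\frac{1-\delta}{(m-1)(1+\delta)}.
\]
Thus Proposition~\ref{prop:alg} is also tight for $1/(m-1)\le\delta\le1/(m-2)$. The example concerns one matching, so it is not an upper bound on $H_m$.
\end{remark}

\section{Conclusion}

One lemma about a single round yields the general, two-firm, three-firm, and scale-free lower bounds of~\cite{Qin}, and it determines $H_m(\delta)$ for $\delta\le1/(m-1)$. We have not revisited that paper's results on sensitivity, welfare, safe rounds, stronger fairness, or capacities, since the frontier bounds no longer need any of them. For $m\ge3$ and $1/(m-1)<\delta<1$, we leave the exact value of $H_m(\delta)$ open. By Remark~\ref{rem:tight}, reaching $u_m(\delta)$ there would require a more careful choice of the matching, and not only of the wages.

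\end{document}
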